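# THE APPROXIMABILITY OF ACYCLIC COLORING AND THE STRENGTH OF INEQUALITIES OF GIVEN DISJUNCTIVE RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic polynomial-time $O(n^{1/3})$-approximation algorithm for acyclic coloring and for star coloring of arbitrary $n$-vertex graphs. By a known hardness result, the exponent is optimal unless P = NP. We also add one family of inequalities to the standard formulation of acyclic coloring, and measure a relaxation by the least number of colors for which it is nonempty. The resulting linear relaxation has worst-case gap $\Theta(n^{1/3})$. On graphs of degeneracy at most $d$, for any fixed $d\ge 2$, its inequalities of rank at most $r$ leave a worst-case gap of $(n/r)^{1/3+o(1)}$ as $n/r\to\infty$. This holds for the Balas–Ceria–Cornuéjols, Lovász–Schrijver, Sherali–Adams and Lasserre operators alike.

**Mathematics Subject Classification.** 90C10, 05C15, 68W25.

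**Keywords.** Acyclic coloring, star coloring, approximation algorithm, disjunctive rank.

## 1. Introduction

A proper vertex coloring of a graph $G$ is *acyclic* if every cycle receives at least three colors. It is a *star coloring* if every path on four vertices receives at least three colors. We write $\chi_A(G)$ and $\chi_S(G)$ for the least numbers of colors in such colorings, so that $\chi_A(G)\le\chi_S(G)$. The *degeneracy* of $G$ is the largest minimum degree of a subgraph of $G$.

These two problems model the evaluation of a sparse Hessian matrix, by substitution [6] and by direct methods [7], respectively. Gebremedhin *et al.* [10] showed that both are NP-hard to approximate within $n^{1/3-\varepsilon}$ on $n$-vertex graphs. The best ratio for general graphs that we have found in the literature is $O(\sqrt n)$. It is implicit in the work of Karpas *et al.* [15], who color graphs of degeneracy $d$ with $O(d\sqrt n)$ colors under a condition stronger than star coloring. For fixed $d$, Iacono *et al.* [13] reduced this number to $c(d)\,n^{1/3}\log n$. Their result leaves the approximability of general graphs open, because $d$ may be a power of $n$ and only certifies a lower bound of order $d$.

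On the polyhedral side, Braga *et al.* [3] introduced an integer programming formulation of acyclic coloring and six families of facet-inducing inequalities. Braga and Marenco [4] studied the disjunctive rank of these families in order to see whether rank reflects the usefulness of an inequality, and observed no apparent correlation. They also asked how the ranks given by different lift-and-project operators compare.

In this work we address the question behind these studies: how good a bound on $\chi_A$ can valid inequalities provide, and how does it depend on their rank? We measure a relaxation by the least number of available colors for which it is nonempty. Its *gap* is $\chi_A(G)$ divided by this number.

Our first result is a deterministic polynomial-time algorithm that star colors every graph of degeneracy $d\geq 1$ with $O(d\,n^{1/3})$ colors, where the implied constant is absolute. It is an $O(n^{1/3})$-approximation for both problems on all graphs, which matches the hardness exponent of [10]. It also shows that one polynomially separable family, the *forest inequalities*, brings the worst-case gap of the linear relaxation down to $\Theta(n^{1/3})$. Without this family, the Sherali–Adams operator needs $\Omega(n^{2/3})$ rounds to give the same guarantee.

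Our second result concerns the strengthened relaxation on graphs of bounded degeneracy. For $1\le r\le n$, the inequalities of disjunctive rank at most $r$ reduce the gap to $O((n/r)^{1/3})$. Conversely, for every $\varepsilon>0$, level $r$ of the Lasserre hierarchy leaves a gap of $\Omega((n/r)^{1/3-\varepsilon})$ on some graphs of degeneracy two. In this setting, the rank determines the exponent of the worst-case gap and the choice of operator does not affect it.

The remaining sections are arranged as follows. Section 2 reviews the operators. Section 3 presents the formulation and the forest inequalities. Section 4 contains the approximation algorithm, and Section 5 the trade-off between rank and gap. Section 6 closes with some open problems.

## 2. The lift-and-project operators

Let $Q\subseteq[0,1]^p$ be given by linear inequalities $g(z)\ge0$. We include the bounds on the variables among them and count each equation as two inequalities. By a theorem of Balas *et al.* [1], applying the Balas–Ceria–Cornuéjols (BCC) operator to a set $\mathbb A$ of variables yields
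$$P_{\mathbb A}(Q)=\operatorname{conv}\{z\in Q: \text{the variables in }\mathbb A\text{ take values in }\{0,1\}\}.$$

**Definition 2.1.** [1] The *disjunctive rank* of a valid inequality is the least size of a set $\mathbb A$ such that the inequality holds on $P_{\mathbb A}(Q)$.

The inequalities of disjunctive rank at most $r$ thus define $\mathrm{BCC}^r(Q)=\bigcap_{|\mathbb A|\le r}P_{\mathbb A}(Q)$.

Now consider linear functionals $\mathbb E$ on polynomials modulo $z_i^2=z_i$, with $\mathbb E[1]=1$. The following relaxations consist of the points $(\mathbb E[z_1],\dots,\mathbb E[z_p])$ for which the stated conditions hold for every defining inequality $g\geq 0$.

- The Sherali–Adams relaxation $\mathrm{SA}^r(Q)$ [20] requires $\mathbb E[gh]\ge0$ for every product $h$ of at most $r$ factors of the form $z_i$ or $1-z_i$.
- The Lasserre relaxation $\mathrm{Las}^r(Q)$ [16] requires $\mathbb E[h^2]\ge0$ for $\deg h\le r+1$, and $\mathbb E[gh^2]\ge0$ for $\deg h\le r$.

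For the Lovász–Schrijver operators $N$ and $N_+$ we only need the following comparison.

**Theorem 2.2.** [1, 17, 18] *All these relaxations contain $Q\cap\{0,1\}^p$, and*
$$\mathrm{Las}^r(Q)\subseteq \mathrm{SA}^r(Q)\subseteq N^r(Q)\subseteq \mathrm{BCC}^r(Q),\qquad \mathrm{Las}^r(Q)\subseteq N_+^r(Q)\subseteq N^r(Q).$$

## 3. Integer programming formulation and forest inequalities

Throughout, $G=(V,E)$ is a simple graph without isolated vertices, and $N(v)$ is the neighborhood of $v$. Let $\mathcal T$ be a set of $k\ge2$ colors. The formulation of [3] has a binary variable $x_{vc}$ stating that $v$ receives color $c$, and a binary variable $w_c$ stating that $c$ is in use. Its constraints are
$$\sum_{c\in\mathcal T}x_{vc}=1\qquad\text{for } v\in V,\tag{3.1}$$
$$x_{uc}+x_{vc}\le w_c\qquad\text{for } uv\in E,\ c\in\mathcal T,\tag{3.2}$$
$$\sum_{v\in Z}(x_{vc}+x_{vc'})\le|Z|-1\qquad\text{for every cycle } Z\text{ and distinct }c,c'\in\mathcal T.\tag{3.3}$$
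Let $L(G,k)$ be the set of points with coordinates in $[0,1]$ that satisfy (3.1)–(3.3).

**Definition 3.1.** Let $A,B\subseteq V$, not necessarily disjoint, and let $c\in\mathcal T$. The *forest inequality* associated with $A$, $B$ and $c$ is
$$\sum_{b\in B}\Big(\sum_{a\in N(b)\cap A}x_{ac}-w_c\Big)\le(k-1)\sum_{a\in A}x_{ac}.\tag{3.4}$$

Let $R(G,k)$ be the set of points of $L(G,k)$ that satisfy all forest inequalities. For an operator $\Gamma$ of Section 2, put
$$\beta(G)=\min\{k\ge 2:R(G,k)\ne\emptyset\},\qquad \beta^r_\Gamma(G)=\min\{k\ge 2:\Gamma^r(R(G,k))\ne\emptyset\}.$$
Part (iii) of the next lemma is a fractional version of the edge-counting bound of Fertin *et al.* [9].

**Lemma 3.2.**

(i) *The forest inequalities are valid. Hence $\beta(G)\le\beta_\Gamma^r(G)\le\chi_A(G)$.*

(ii) *The separation problem for $R(G,k)$ is solvable in polynomial time. Hence $\beta(G)$ is computable in polynomial time.*

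(iii) *If $G$ has degeneracy $d$ and $R(G,k)\neq\emptyset$, then $d\le2k-1$.*

*Proof.* For (i), take an integer solution and let $X$ be the set of vertices of $A$ with color $c$. If $X=\emptyset$ then (3.4) is clear, so assume $X\ne\emptyset$, which forces $w_c=1$. Let $B_{c'}$ be the set of vertices of $B$ with color $c'$. No edge joins $X$ to $B_c$. For $c'\ne c$, the edges between $X$ and $B_{c'}$ form a forest, so there are at most $|X|+|B_{c'}|$ of them. Summing gives $\sum_{b\in B}|N(b)\cap X|\le(k-1)|X|+|B|$, which is (3.4).

For (ii), first check the bounds, (3.1) and (3.2). Separating (3.3) then amounts to finding a cycle of minimum weight for the nonnegative vertex weights $1-x_{vc}-x_{vc'}$. For fixed $c$, regard $(A,B)$ as a subset of two disjoint copies of $V$. The violation of (3.4) is a quadratic function of its incidence vector with nonnegative quadratic coefficients. It is therefore supermodular and can be maximized in polynomial time. The ellipsoid method then decides whether $R(G,k)$ is empty. Both algorithmic facts can be found in [12].

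For (iii), let $G[S]$ have minimum degree $d$. Summing (3.4) over all colors with $A=B=S$ gives $d|S|-k|S|\le(k-1)|S|$. □

A few rounds of a linear operator cannot replace these inequalities, as the usual argument for the pigeonhole principle shows.

**Proposition 3.3.** *For every graph $G$ and every $r\ge 0$, the set $\mathrm{SA}^r(L(G,r+3))$ is nonempty.*

*Proof.* Let $k=r+3$ and substitute $w_c=1$ for all $c$. For a monomial involving at most $r+1$ vertices, let $\mathbb E$ be its mean under a uniformly random injective coloring of those vertices.

Let $h$ be a product as in the definition of $\mathrm{SA}^r$. It involves a set $Y$ of at most $r$ vertices. Then $\mathbb E[gh]$ is the average of $h(\psi)g(z^\psi)$ over the injective colorings $\psi$ of $Y$. Here the point $z^\psi$ agrees with $\psi$ on $Y$ and spreads every other vertex uniformly over the colors not used by $\psi$, of which there are at least three.

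It suffices to check that $z^\psi\in L(G,k)$. Constraints (3.1) and (3.2) are immediate. Each color has total mass at most $\max\{1,|Z|/3\}=|Z|/3$ on a cycle $Z$, and $2|Z|/3\le|Z|-1$. □

In an acyclic coloring of $K_{m,m}$, one side receives $m$ distinct colors. Thus $r$ rounds of Sherali–Adams on the original formulation leave a gap of $\Omega(n/r)$, even on bipartite graphs.

## 4. An $O(n^{1/3})$-approximation algorithm

As in [13], we split the graph into layers of bounded degree, use a separate palette on each layer, and choose colors that create few short paths with equally colored ends. Two further ingredients are needed. A discarding rule makes the dependence on the degeneracy linear. A weighted choice of layers lets the palettes shrink geometrically from both ends of the sequence, so that no logarithm is lost.

A color is *private* if only one vertex receives it. In a proper coloring, such a vertex lies on no two-colored path on four vertices.

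### 4.1. Coloring one layer

**Lemma 4.1.** *Let $D,t\ge1$ and let $q\ge Dt$ be an integer. Let $F$ and $H$ be graphs on a set $U$ of at most $t^3$ vertices, where $F$ has maximum degree at most $D$ and $H$ has degeneracy at most $2Dt$. Let $\omega$ be a nonnegative weight on the pairs of $U$, with $\sum_{u\neq v}\omega(u,v)\le\Lambda$ for every $v$. Then one can find in polynomial time a coloring of $U$ with at most $11q$ colors such that*

(i) *it is a star coloring of $F$ and a proper coloring of $H$;*

(ii) *for every $X\subseteq U$, the monochromatic pairs in $X$ have total weight at most $\Lambda|X|/q$.*

*Proof.* Order $U$ so that each vertex has at most $2Dt$ earlier neighbors in $H$. We build a coloring $\varphi$ in this order from a palette of $8q$ colors. We also keep a list $M$ of three-vertex paths of $F$, initially empty.

When a vertex $v$ receives a color $\alpha$, we add to $M$ every path $vyu$ of $F$ such that $u$ currently has color $\alpha$. As soon as a vertex lies on more than $t$ paths of $M$, it is *discarded*: it loses its color if it has one, and is skipped if its turn has not yet come. Paths are never removed from $M$. Thus $M$ always contains every three-vertex path whose ends currently have the same color.

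Suppose it is the turn of a vertex $v$ that has not been discarded. We forbid a color $\alpha$ in the following cases.

(1) A neighbor of $v$ in $F$ or $H$ has color $\alpha$. This forbids at most $D+2Dt$ colors.

(2) Giving $\alpha$ to $v$ completes a two-colored path $vxyu$ of $F$. Then $xyu\in M$ and $\alpha=\varphi(y)$. There are at most $D$ choices for $x$. Since $x$ is colored, it lies on at most $t$ paths of $M$. This forbids at most $Dt$ colors.

(3) Giving $\alpha$ to $v$ completes a two-colored path $xvuy$ of $F$. Then $xvu\in M$ and $\alpha=\varphi(y)$. There are at most $t$ such paths in $M$, two choices of the end $u$, and $D$ choices for $y$. This forbids at most $2Dt$ colors.

(4) The total weight between $v$ and the vertices of color $\alpha$ exceeds $\Lambda/q$. This forbids fewer than $q$ colors.

(5) Giving $\alpha$ to $v$ adds more than $D^2/q$ paths to $M$. At most $D^2$ three-vertex paths start at $v$, so this forbids fewer than $q$ colors.

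Fewer than $6Dt+2q\le8q$ colors are forbidden, so $v$ can be colored.

At the end, (5) gives $|M|\le t^3D^2/q$. The number of discarded vertices is therefore at most $3|M|/t\le3D^2t^2/q\le3q$. We give them private colors.

The coloring is proper on $F$ and $H$ by (1). A two-colored path on four vertices would contain no discarded vertex, and its last colored vertex would contradict (2) or (3). Part (ii) follows from (4) by charging each monochromatic pair to its later vertex. □

### 4.2. Coloring the whole graph

**Theorem 4.2.** *There are an absolute constant $C$ and a deterministic polynomial-time algorithm that star colors every $n$-vertex graph of degeneracy $d\ge1$ with at most $C\,d\,n^{1/3}$ colors.*

*Proof.* Put
$$\rho=n^{1/3},\qquad D=32d,\qquad t_j=2^{-j}\rho,\qquad \sigma_j=2^j(D/\rho^2)^{1/3}.$$
Note that $t_j^3\sigma_j^3=D\rho$. Let $J\ge0$ be the least integer with $\sigma_J\ge1$. Then $t_j\ge1$ for $j<J$, and
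$$\sum_{j<J}t_j\le2\rho,\qquad\sum_{j<J}\sigma_j\le2.\tag{4.1}$$

*Step 1: the layers.* Let $S_0=V$. For $j=0,\dots,J-1$, define
$$f_j(v)=\sum_{i<j}2^i|N(v)\cap V_i|\qquad(v\in S_j),$$
$$V_j=\{v\in S_j:\ |N(v)\cap S_j|\le D\ \text{ and }\ f_j(v)\le32D\cdot8^j\},\qquad S_{j+1}=S_j\setminus V_j.$$

We claim that $|S_j|\le n8^{-j}=t_j^3$ for all $j\le J$. Assume this up to some $j<J$. The graph $G[S_j]$ has at most $d|S_j|$ edges, so at most $|S_j|/16$ vertices fail the first condition. A vertex of $V_i$ has at most $D$ neighbors in $S_i$, so
$$\sum_{v\in S_j}f_j(v)\le\sum_{i<j}2^iD|V_i|\le2Dn.$$
Hence at most $n8^{-j}/16$ vertices fail the second condition, and the claim follows.

In particular $|S_J|\le t_J^3\le D\rho$. We give private colors to the vertices of $S_J$.

*Step 2: the invariant.* We color $V_{J-1},\dots,V_0$ in this order, using new colors for each layer. Call the coloring $\varphi$. For distinct $u,v\in V_j$, let
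$$\omega(u,v)=\sum_{i<j}2^i|N(u)\cap N(v)\cap V_i|.$$
The coloring of each layer $V_j$ will satisfy
$$\sum_{u\in V_j\setminus\{v\}:\ \varphi(u)=\varphi(v)}\omega(u,v)\le\rho\qquad\text{for all }v\in V_j.\tag{4.2}$$

Suppose that $S_{j+1}$ has been colored. Define a graph $H_j$ on $V_j$ by joining $b$ and $b'$ whenever $G$ has a path $aba'b'$ with $a,a'\in S_{j+1}$ and $\varphi(a)=\varphi(a')$. Charge this edge to $b'$.

Given $b'$, there are at most $D$ choices for $a'$. The vertices $a$ and $a'$ lie in the same layer, and each choice of $(a,b)$ contributes $2^j$ to the sum (4.2) for $a'$. So there are at most $2^{-j}\rho=t_j$ such choices. At most $Dt_j$ edges are thus charged to each vertex, and $H_j$ has degeneracy at most $2Dt_j$.

*Step 3: coloring $V_j$.* For $v\in V_j$ we have
$$\sum_{u\in V_j\setminus\{v\}}\omega(u,v)\le Df_j(v)\le32D\rho^2\sigma_j^3=:\Lambda_j.$$
Apply Lemma 4.1 with $F=G[V_j]$, $H=H_j$, $t=t_j$, $\Lambda=\Lambda_j$ and
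$$q=q_j=\lceil Dt_j+8D\rho\sigma_j\rceil.$$

We refine this coloring to obtain (4.2). For $X\subseteq V_j$, let $X^*$ be the set of vertices of $X$ whose total weight to the other vertices of their color in $X$ exceeds $\rho$. By Lemma 4.1(ii),
$$|X^*|\le\frac{2\Lambda_j}{q_j\rho}|X|\le8\sigma_j^2|X|.$$
Let $X_1=V_j^*$ and $X_2=X_1^*$. Then $|X_2|\le64\sigma_j^4t_j^3=64D\rho\sigma_j$. Move each vertex of $X_1\setminus X_2$ to the corresponding color in a second copy of the palette, and give private colors to $X_2$.

Now (4.2) holds. Splitting color classes preserves property (i) of Lemma 4.1. The number of colors on $V_j$ is at most
$$22q_j+64D\rho\sigma_j\le44Dt_j+240D\rho\sigma_j.$$
By (4.1), the total number of colors is at most $(1+88+480)D\rho=O(dn^{1/3})$.

*Step 4: correctness.* The coloring is proper, since it is proper on each layer and the palettes are disjoint. Suppose that a path $aba'b'$ receives only two colors. Then $a,a'\in V_h$ and $b,b'\in V_j$ for some $h,j<J$. After reversing the path if necessary, we may assume $h\ge j$.

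If $h=j$, then $G[V_j]$ is not star colored. If $h>j$, then $bb'$ is a monochromatic edge of $H_j$. Both cases contradict Step 3. Finally, there are $O(\log n)$ layers, and each is processed in polynomial time. □

### 4.3. The approximation threshold

For a graph $H$, let $H^{(m)}$ be obtained by replacing each edge with $m$ internally disjoint paths of length two. We call the vertices of $H$ *old* and the others *new*. This bipartite graph has degeneracy at most two. The construction comes from the hardness proofs of [6, 7, 10].

**Lemma 4.3.** *We have $\min\{\chi(H),m\}\le\chi_A(H^{(m)})\le\chi_S(H^{(m)})\le\chi(H)+1$.*

*Proof.* If an acyclic coloring gives the same color to both ends of an edge of $H$, then the $m$ new vertices of that edge receive distinct colors. Otherwise it induces a proper coloring of $H$. For the upper bound, color $H$ properly and give one extra color to all new vertices. □

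**Theorem 4.4.**

(i) *Acyclic coloring and star coloring admit a deterministic polynomial-time $O(n^{1/3})$-approximation on all $n$-vertex graphs.*

(ii) *The maximum of $\chi_A(G)/\beta(G)$ over graphs with at most $n$ vertices is $\Theta(n^{1/3})$.*

*Proof.* By Lemma 3.2(iii), the algorithm of Theorem 4.2 uses at most $2Cn^{1/3}\beta(G)$ colors. Since $\beta(G)\le\chi_A(G)\le\chi_S(G)$, this proves (i) and the upper bound in (ii).

For the lower bound, let $G=K_m^{(m)}$ with $m\ge2$. It has at most $m^3$ vertices, and $\chi_A(G)\ge m$. Take three colors and $w_1=w_2=w_3=1$. Put $x_{v1}=x_{v2}=1/2$ for old vertices and $x_{v3}=1$ for new vertices, with all other values zero.

Constraints (3.1) and (3.2) hold. On a cycle with $2s\geq 4$ vertices, the left-hand side of (3.3) is at most $3s/2\le2s-1$. For $c\in\{1,2\}$, every term of the outer sum in (3.4) is nonpositive. For $c=3$, (3.4) holds because new vertices have degree $2=k-1$. Hence $\beta(G)\le3$. □

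For completeness we recall the matching hardness result of [10]. For every $\varepsilon>0$, it is NP-hard to approximate the chromatic number of an $m$-vertex graph $H$ within $m^{1-\varepsilon}$ [22]. The graph $H^{(m)}$ has at most $m^3$ vertices. By Lemma 4.3, neither $\chi_A$ nor $\chi_S$ can then be approximated within $n^{1/3-\varepsilon}$ unless P = NP. Under the same assumption, no polynomial-time computable relaxation improves on the exponent in (ii).

**Remark 4.5.** Part (i) extends to the star and acyclic *bicoloring* problems for Jacobian matrices, for which Juedes and Jones [14] obtained the ratio $O(n^{2/3})$. These problems ask for star or acyclic colorings of a bipartite graph in which the two sides use disjoint palettes, apart from an optional neutral color that is subject to further restrictions. Their optima are at least $\chi_A(G)-1$. Conversely, any star coloring becomes a bicoloring after splitting each color between the two sides.

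## 5. Strength of the inequalities of rank $r$

### 5.1. The BCC operator

We first show that disjunctions on $r$ variables improve the gap on sparse graphs. We use them to color small groups of vertices of large degree. Solving small groups exactly is a standard device in exponential-time approximation, see [2]. The difficulty here is that two-colored cycles can pass between groups and through the rest of the graph. The forest inequalities let us control these cycles. The reduction to cycles that alternate with respect to a degeneracy order is also used in [5].

**Definition 5.1.** A stable set $X$ is *$k$-thin* if it has a linear order $\prec$ in which every $a\in X$ has at most $2k$ neighbors that are adjacent to some $a'\in X$ with $a'\prec a$.

**Lemma 5.2.** *Let $Y\subseteq V$ and $\mathbb A=\{x_{vc}:v\in Y,\ c\in\mathcal T\}$. If $P_{\mathbb A}(R(G,k))\ne\emptyset$, then $G[Y]$ has an acyclic $k$-coloring whose classes are $k$-thin in $G$.*

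*Proof.* Take a point of $R(G,k)$ that is integral on $\mathbb A$. By (3.1)–(3.3), it defines an acyclic coloring of $G[Y]$. Let $A$ be a nonempty subset of a color class, and let $B$ be the set of vertices of $G$ with at least two neighbors in $A$. By (3.4) and $w_c\le1$,
$$\sum_{b\in B}|N(b)\cap A|\le2\sum_{b\in B}\big(|N(b)\cap A|-1\big)\le2(k-1)|A|.$$
So some vertex of $A$ has at most $2k$ neighbors in $B$. Starting with the whole class, place such a vertex last and repeat on the remaining ones. □

**Theorem 5.3.** *There is an absolute constant $C'$ such that, for every $n$-vertex graph $G$ of degeneracy $d$ and every integer $1\le r\le n$,*
$$\chi_A(G)\le C'd^{4/3}(n/r)^{1/3}\,\beta^r_{\mathrm{BCC}}(G).$$
*An acyclic coloring satisfying this bound can be found in time $2^rn^{O(1)}$.*

*Proof.* Let $k=\beta^r_{\mathrm{BCC}}(G)$, so that $d<2k$ by Lemma 3.2(iii). Put $\rho=(dn/r)^{1/3}\ge1$ and $\tau=2k\rho$. We shall use $O(dk\rho)$ colors.

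*Step 1: the order.* Let $U_0$ be the set of vertices of degree greater than $\tau^2$, so $|U_0|\le2dn/\tau^2$. Starting from $U_0$, repeatedly add any vertex with at least $2d$ neighbors in the current set. Call the final set $U$. If $s$ vertices were added, counting the edges of $G[U]$ gives $2ds\le d(|U_0|+s)$. Therefore
$$|U|\le2|U_0|\le r\rho/k^2.$$
Order $V$ by listing $U$ first and then $V\setminus U$, each in a degeneracy order. Every vertex has at most $\delta=3d$ earlier neighbors, which we call its *parents*. Its later neighbors are its *children*.

We shall assign to each vertex $a$ a set $W(a)$ of its children, and to each color class a linear order $\prec$, with the following property:

$(*)$ $W(a)$ contains every child of $a$ that is adjacent to a vertex $a'\prec a$ of the same color as $a$.

A vertex $u<v$ *blocks* $v$ if $u$ is a parent of $v$, or a parent of a parent of $v$, or if $u,v\in W(a)$ for some $a$. If $|W(a)|\le s$ for all parents $a$ of $v$, then at most $\delta+\delta^2+\delta s$ vertices block $v$.

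*Step 2: coloring $U$.* Split $U$ into groups of size $g=\max\{1,\lfloor r/k\rfloor\}\ge r/(2k)$, the last one possibly smaller. Each group has an acyclic $k$-coloring with $k$-thin classes. This is trivial if $g=1$, and otherwise follows from Lemma 5.2 because $gk\le r$.

Use disjoint palettes for the groups, and order each class as in Definition 5.1. For $a\in U$, let $W(a)$ be the smallest set satisfying $(*)$. Then $|W(a)|\le2k\le\tau$. There are two cases.

(1) There is at most one group. Then $G[U]$ is already acyclically colored with at most $k$ colors.

(2) There are at least two groups. Their number is then at most $2|U|/g\le4\rho/k$, so at most $4\rho$ colors are in use. Label the vertices of $U$ greedily so that each differs from its blockers. This needs at most $\delta+\delta^2+2\delta k+1=O(dk)$ labels. Replace the color of each vertex by the pair formed by its color and its label. This uses $O(dk\rho)$ colors, and $(*)$ still holds for the inherited orders.

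*Step 3: coloring $V\setminus U$.* We color these vertices in order from a new palette, taking $\prec$ to be $<$ on the new classes. At the turn of $v$, let $W_\alpha(v)$ be the set of children of $v$ that have a parent earlier than $v$ with color $\alpha$.

The vertex $v$ has at most $\tau^2$ children, so $\sum_\alpha|W_\alpha(v)|\le\delta\tau^2$. Hence at most $\delta\tau$ colors satisfy $|W_\alpha(v)|>\tau$. Give $v$ a color $\alpha$ that is not one of these and does not appear on a blocker of $v$. Put $W(v)=W_\alpha(v)$, so that $(*)$ holds. A palette of $\lfloor\delta+\delta^2+2\delta\tau\rfloor+1=O(dk\rho)$ colors suffices.

*Step 4: correctness.* The coloring is proper. Suppose that a cycle $Z$ receives only two colors. We claim that $Z$ has three consecutive vertices $u,a,v$ such that $a$ is a parent of $v$ and $u$ blocks $v$.

This is clear if some three consecutive vertices satisfy $u<a<v$. Otherwise, local minima and local maxima of $<$ alternate along $Z$, so the local minima all have the same color. Let $a$ be the last of them in the order $\prec$. By $(*)$, both neighbors $u<v$ of $a$ on $Z$ belong to $W(a)$. This proves the claim.

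The vertices $u$ and $v$ have the same color. By Steps 2 and 3, this is possible only if $v\in U$ and case (1) occurred. Then $a\in U$ as well. Both colors of $Z$ thus belong to the palette of $U$, so $Z$ lies in $G[U]$. This contradicts case (1).

For the algorithm, try $k=2,3,\dots$ until $R(G,k)$ is nonempty and all the polytopes needed in Step 2 are nonempty. This happens for some $k\le\beta^r_{\mathrm{BCC}}(G)$, and the construction uses no other property of $k$. Each group requires at most $2^r$ linear feasibility tests, which take polynomial time by Lemma 3.2(ii). □

**Remark 5.4.** Take $U=\emptyset$, $\delta=d$ and $\tau=\sqrt\Delta$ in Steps 3 and 4. This gives $\chi_A(G)\le2d\sqrt\Delta+d^2+d+1$ for graphs of degeneracy $d$ and maximum degree $\Delta$, improving the bound $O(d^{8/3}\Delta^{2/3})$ of Chuet *et al.* [5].

### 5.2. The Lasserre operator

We now show that the strongest of our operators does no better in the exponent. The construction follows Tulsiani's gap instances for the chromatic number [21]. It uses random constraints from a linear code, the conflict graph of Feige *et al.* [8], and the functional of Grigoriev [11] and Schoenebeck [19]. We give the full argument, because we must control the number of edges for every $r$ and satisfy the constraints (3.3) and (3.4), whose supports are unbounded.

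**Theorem 5.5.** *For every $\varepsilon>0$ there is $n_\varepsilon$ with the following property. For all integers $r\ge1$ and $n\ge n_\varepsilon r$, some bipartite graph $G$ of degeneracy two with at most $n$ vertices satisfies*
$$\chi_A(G)\ge(n/r)^{1/3-\varepsilon}\,\beta^r_{\mathrm{Las}}(G).$$

*Proof.* Fix an integer $\theta\ge3$ with $1/(3+2/\theta)>1/3-\varepsilon$. Let $K$ be a sufficiently large integer in terms of $\theta$, and put
$$\ell=18Kr,\qquad\nu=\lceil\ell\,2^{2K/\theta}\rceil.$$

*Step 1: a code.* Choose an integer $\kappa$ with $K^{2\theta-1}<2^\kappa\le2K^{2\theta-1}$. Pick $K$ vectors of $\mathbb F_2^\kappa$ in turn, so that none is a sum of at most $2\theta-1$ earlier ones. This is possible because there are at most $K^{2\theta-1}$ such sums, including the empty one.

Let $\mathcal C\subseteq\mathbb F_2^K$ be the row space of the matrix with these columns. Then $2\le|\mathcal C|\le K^{2\theta}$, and every nonzero word of $\mathcal C^\perp$ has at least $2\theta+1$ ones.

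*Step 2: a random system.* Take $K\nu$ unknowns $\xi$ over $\mathbb F_2$, divided into $K$ blocks of size $\nu$. Choose $m=K\nu2^K/|\mathcal C|$ constraints independently, as follows. Constraint $j$ selects a uniformly random unknown from each block, forming a vector $\xi^j$, and a uniformly random $b_j\in\mathbb F_2^K$. It requires $\xi^j+b_j\in\mathcal C$. We claim that the following properties hold together with positive probability.

(a) Every assignment satisfies fewer than $6K\nu$ constraints.

(b) At most $2Km^2/\nu$ pairs of constraints share an unknown.

(c) For $1\le s\le\ell$, any $s$ constraints involve more than $(K-\theta)s$ unknowns.

For a fixed assignment, the number of satisfied constraints is binomial with mean $K\nu$. So (a) fails with probability at most $2^{K\nu}(e/6)^{6K\nu}<1/4$. The expected number of pairs in (b) is at most $Km^2/(2\nu)$, so (b) fails with probability at most $1/4$.

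For (c), expose in turn the $Ks$ selections of $s$ given constraints. Each repeats an earlier selection with conditional probability at most $s/\nu$. Hence (c) fails with probability at most
$$\sum_{s=1}^{\ell}\binom ms\binom{Ks}{\theta s}\Big(\frac s\nu\Big)^{\theta s}
\le\sum_{s=1}^{\ell}\Big[\frac{emK}{\nu}\Big(\frac{Ks}{\nu}\Big)^{\theta-1}\Big]^s
\le\sum_{s\ge1}\big[eK^{\theta+1}2^{-K(1-2/\theta)}\big]^s<\frac14 .$$
We fix a system satisfying (a)–(c).

*Step 3: the graph.* Let $H$ have a vertex $(j,\gamma)$ for every constraint $j$ and every $\gamma\in\mathcal C$. This vertex represents the partial assignment $\xi^j=b_j+\gamma$. Two vertices are adjacent when they assign different values to some unknown. Since $|\mathcal C|\ge2$, no vertex is isolated.

The graph $H$ has $K\nu2^K$ vertices. By (a), its stable sets have size less than $6K\nu$, so $\chi(H)\ge2^K/6$. By (b), it has at most $|\mathcal C|^2(m+2Km^2/\nu)\le3K^3\nu4^K$ edges. Let $G=H^{(2^K)}$. Using Lemma 4.3, we obtain
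$$\chi_A(G)\ge2^K/6,\qquad|V(G)|\le4K^3\nu8^K\le76K^42^{(3+2/\theta)K}r.\tag{5.1}$$

*Step 4: a functional on the unknowns.* Identify sets $S$ of unknowns with vectors over $\mathbb F_2$, and let $e_S(\xi)=(-1)^{S\cdot\xi}$. These functions form a basis of the real functions of $\xi$. The degree of a function is the largest $|S|$ in its expansion.

For $y=(y_1,\dots,y_m)\in(\mathcal C^\perp)^m$, let $\|y\|$ be the number of nonzero $y_j$. Let $\partial y$ be the coefficient vector of the linear form $\sum_jy_j\cdot\xi^j$. We claim that
$$\|y\|\le\ell\quad\Longrightarrow\quad|\partial y|\ge\|y\|.\tag{5.2}$$
Indeed, let $s=\|y\|\geq 1$ and consider the $s$ constraints with $y_j\neq0$. By (c), the unknowns occurring more than once in them account for fewer than $2\theta s$ occurrences. The words $y_j$ have at least $(2\theta+1)s$ ones in total. So at least $s$ of these ones belong to unknowns that occur only once, and they do not cancel.

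Call $S$ *derived* if $|S|\le\ell/3$ and $S=\partial y$ for some $y$ with $\|y\|\le\ell$. By (5.2), any such $y$ has $\|y\|\le\ell/3$. Applying (5.2) to the sum of two such vectors shows that $y$ is unique. Define a linear functional by
$$\widetilde{\mathbb E}[e_S]=(-1)^{\sum_jy_j\cdot b_j}\ \text{ if $S$ is derived},\qquad\widetilde{\mathbb E}[e_S]=0\ \text{ otherwise}.$$
Then $\widetilde{\mathbb E}[1]=1$. If $S$ and $S'$ are derived and $|S+S'|\le\ell/3$, then $S+S'$ is derived and $\widetilde{\mathbb E}[e_{S+S'}]=\widetilde{\mathbb E}[e_S]\,\widetilde{\mathbb E}[e_{S'}]$.

Consequently, "$S+S'$ is derived" is an equivalence relation on the sets of size at most $\ell/6=3Kr$. Choose a representative $S_0$ of each class. For $f=\sum_Sf_Se_S$ of degree at most $3Kr$, we get
$$\widetilde{\mathbb E}[f^2]=\sum_{S_0}\Big(\sum_{S\sim S_0}f_S\,\widetilde{\mathbb E}[e_{S+S_0}]\Big)^2\ge0.\tag{5.3}$$

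Let $I_j$ be the indicator function of constraint $j$. It is the average of $(-1)^{y_j\cdot(\xi^j+b_j)}$ over $y_j\in\mathcal C^\perp$, so $\widetilde{\mathbb E}[I_j]=1$. Thus $\widetilde{\mathbb E}[(1-I_j)^2]=0$. By (5.3) and the Cauchy–Schwarz inequality,
$$\widetilde{\mathbb E}[(1-I_j)f]=0\qquad\text{whenever }\deg f\le3Kr.\tag{5.4}$$

*Step 5: a Lasserre solution.* Let $\mathcal T=\mathcal C\cup\{\star\}$ and $k=|\mathcal C|+1\ge3$. We replace each variable of the formulation by a $0/1$ function of at most $K$ unknowns.

- For every color $c$, put $w_c=1$.
- For a new vertex $v$, put $x_{v\star}=1$ and $x_{vc}=0$ for $c\in\mathcal C$.
- For an old vertex $v=(j,\gamma)$, put $x_{v\star}=0$. For $c\in\mathcal C$, let $x_{vc}$ be the indicator of $\xi^j=b_j+\gamma+c$.

Define $\mathbb E$ by making this substitution and then applying $\widetilde{\mathbb E}$.

An unknown occupies the same coordinate in every constraint that contains it. Adding the same word $c$ to two conflicting partial assignments therefore leaves them in conflict. Hence, as functions of $\xi$,
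$$x_{uc}+x_{vc}\le1\qquad\text{for } uv\in E(H),\ c\in\mathcal C.\tag{5.5}$$

Call a function *local* if it is nonnegative and depends on at most $2K$ unknowns. We claim that the slack of every constraint of $R(G,k)$ other than (3.1) becomes a sum of local functions. This is immediate for the bounds and for (3.2). Three cases remain.

(1) The slack of (3.3) is $\sum_{v\in Z}(1-x_{vc}-x_{vc'})-1$, and each term of the sum is local. Take a new vertex of $Z$ and its two neighbors. Their three terms add up to at least $1$. Indeed, if $\star\notin\{c,c'\}$ the term of the new vertex equals $1$, and otherwise we apply (5.5). These three terms together with the constant $-1$ thus form a local function.

(2) For $c\in\mathcal C$, the slack of (3.4) is
$$(k-1)\sum_{a\in A}x_{ac}+\sum_{b\in B}\Big(1-\sum_{a\in N(b)\cap A}x_{ac}\Big).$$
The term of $b$ equals $1$ if $b$ is old, and is local by (5.5) if $b$ is new.

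(3) For $c=\star$, the slack of (3.4) is constant. It is nonnegative because new vertices have degree $2\le k-1$.

A local function is the square of a function of degree at most $2K$. If $g$ is one of these slacks and $\deg h\le r$, then $gh^2$ becomes a sum of squares of functions of degree at most $K(r+2)\le3Kr$. So $\mathbb E[gh^2]\ge0$ by (5.3). Likewise $\mathbb E[h^2]\ge0$ for $\deg h\le r+1$.

For the equations (3.1), the slack $g$ becomes $0$ or $\pm(1-I_j)$, and (5.4) gives $\mathbb E[gh^2]=0$ for $\deg h\le r$. We conclude that $\beta^r_{\mathrm{Las}}(G)\le k\le K^{2\theta}+1$.

Finally, let $K$ be the largest integer with $76K^42^{(3+2/\theta)K}\le n/r$. It tends to infinity with $n/r$. By (5.1), $G$ has at most $n$ vertices and
$$\frac{\chi_A(G)}{\beta^r_{\mathrm{Las}}(G)}\ge\frac{2^K}{6(K^{2\theta}+1)}=(n/r)^{1/(3+2/\theta)-o(1)}.$$
This exceeds $(n/r)^{1/3-\varepsilon}$ once $n/r$ is large enough in terms of $\varepsilon$. □

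**Corollary 5.6.** *Fix $d\ge2$ and $\Gamma\in\{\mathrm{BCC},N,N_+,\mathrm{SA},\mathrm{Las}\}$. For $r\geq 1$, the maximum of $\chi_A(G)/\beta^r_\Gamma(G)$ over graphs with at most $n$ vertices and degeneracy at most $d$ is $(n/r)^{1/3+o(1)}$ as $n/r\to\infty$.*

*Proof.* By Theorem 2.2, $\beta^r_{\mathrm{BCC}}\le\beta^r_\Gamma\le\beta^r_{\mathrm{Las}}$. The upper bound follows from Theorem 5.3 with $\min\{r,|V(G)|\}$ in place of $r$. The lower bound is Theorem 5.5. □

## 6. Conclusions and open problems

We have shown that the best exponent for approximating acyclic and star coloring in polynomial time is $1/3$, assuming P ≠ NP. For acyclic coloring, the linear relaxation with forest inequalities attains it. On graphs of bounded degeneracy, rank $r$ over this relaxation replaces $n$ by $n/r$ in the worst-case gap, up to a factor $(n/r)^{o(1)}$, for each operator considered.

These results concern all inequalities of a given rank taken together. They are therefore compatible with the observation in [4] that the rank of a single family need not predict its computational value. The following questions remain open.

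- Theorem 5.3 loses a factor $d^{4/3}$. What is the trade-off between rank and gap when the degeneracy is a power of $n$? Do the operators differ in that range?
- For bounded degeneracy, Theorem 5.3 gives the ratio $O(\rho)$ in time $2^{O(n/\rho^3)}n^{O(1)}$ for $1\le\rho\le n^{1/3}$. Is this essentially optimal for all algorithms, under the Exponential Time Hypothesis?
- We have not optimized the constants or performed experiments. It would be useful to determine which forest inequalities can be lifted to facets, and to test them in a branch-and-cut procedure.
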